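# On the Number of Long Simplex Steps in Linear Programming with Random Coefficients

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Beale's extension of the Simplex Method to piecewise linear functions passes many breakpoints in one iteration. We bound the number of these long steps for the unconstrained minimization of a linear function plus $N$ hinge terms in $n$ variables. This form covers sampled simple recourse and the sum of the $t$ largest of a set of linear forms.

The coefficients of the terms are bounded but otherwise arbitrary. The right-hand sides are independent, with densities smooth on a scale $\sigma$, and the initial level set lies in the unit ball. Each step is stopped at a random fraction of its initial slope, and the nonbasic variables are rescaled by a simple rule. With high probability, an expected $O(n^2\sigma^{-2}\log^2(N/\sigma))$ iterations from a coordinate start then reduce the error, initially of order up to $N$, to $O(n^2\log(N/\sigma))$.

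A weaker bound holds without rescaling. If the mean objective has curvature of order $N$, and $n$ and $\sigma$ are fixed, the exact minimum is reached in a number of iterations polylogarithmic in $N$. Polynomial dependence on $1/\sigma$ is shown to be unavoidable.

## 1. *Introduction*

Two of the problems of Beale (1955) lead to a function of the form

$$C(x)=c'x+\sum_{i=1}^N g_i\max\{z_i(x),0\},\qquad z_i(x)=a_i'x-\beta_i,\qquad x\in\mathbb R^n. \tag{1.1}$$

One is linear programming with random right-hand sides and a loss for each unit of surplus or shortage, now called simple recourse. If the right-hand sides are sampled, there is one term for each sampled value. The other is the sum of the $t$ largest of a set of linear forms $L_f$, which equals $\min_u\{tu+\sum_f\max(L_f-u,0)\}$ (see Ogryczak & Tamir, 2003).

For the second problem Beale gave a Simplex Method that follows an edge through successive breakpoints for as long as the objective falls. He offered it as more efficient than a reduction to ordinary linear programming. The same long step appears in the method of Barrodale & Roberts (1973) for least absolute deviations, and in piecewise linear programming (Fourer, 1985). Applied to (1.1), it is the bound-flipping dual simplex method (Kostina, 2002) for

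$$\max\Big\{-\beta'\lambda:\ \sum\lambda_ia_i=-c,\ \ 0\le\lambda_i\le g_i\Big\}.$$

A method that passes one breakpoint at a time can need a number of iterations of order $N$, even for the median of a normal sample. The question is how much the long step saves. Portnoy & Koenker (1997) discuss its cost for large samples, but we know of no earlier bound for it that is polynomial in $n$ and $\log N$.

The existing bounds closest to ours count ordinary pivots. Spielman & Teng (2004), Vershynin (2009) and Bach & Huiberts (2025) perturb the whole matrix and analyse the shadow-vertex rule. Bach, Black, Huiberts & Kafer (2025) analyse that rule with the matrix unperturbed, allowing tolerances and assuming a bounded feasible region. Kitahara & Mizuno (2013) bound Dantzig's rule through the sizes of the basic variables. Here the matrix is unperturbed, its conditioning plays no part in the main bound, and the pricing is of Dantzig's type.

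In Section 2 we describe the method. We use two pricing rules, Dantzig's rule and a rescaled form of it. In both, the step stops at a random slope and not at slope zero.

In Sections 3 and 4 we estimate the variable that becomes nonbasic, and show what random right-hand sides contribute to this estimate.

In Section 5 we prove the main result, the bound for the rescaled rule stated in the Summary. The error it leaves is the cost of $O(n^2\log(N/\sigma))$ of the $N$ terms. No strong convexity is assumed.

In Section 6 we treat Dantzig's rule, assuming only bounded densities. In Section 7 we add strong convexity and bound the time to exact termination. In Section 8 we give the lower bound.

The main idea is that a long step either reduces the objective substantially or enlarges the determinant of the nonbasic variables. This way of balancing progress against a determinant is borrowed from the theory of variable metric methods (Powell, 1976; Byrd & Nocedal, 1989). The rescaling is in the spirit of the Devex weights of Harris (1973). The use of slowly varying curvature follows F. Bach (2010).

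The results have definite limits. We do not treat inequalities that must hold exactly, such as $x\ge0$, or general recourse, or stopping at slope zero. Our bound for exact termination is polynomial only for fixed $n$.

## 2. *Outline of the Long-Step Method*

Throughout, $N\ge3$, $0<g_i\le1$ and $|a_i|\le1$, where $|\cdot|$ is Euclidean length. The $\beta_i$ are independent and have densities. We write $\log^+X=\max(\log X,0)$. Constants implied by $O(\cdot)$ are absolute.

At each stage we have a point $x$ and $n$ *nonbasic variables* $y_1,\dots,y_n$. These are affine functions that vanish at $x$ and have independent gradients. Let $\Delta$ be the absolute value of the determinant of these gradients, and $\Delta_0$ its initial value.

We allow two kinds of start. In a *coordinate start*, $x_0$ is fixed in advance and the $y_j$ are the coordinates of $x-x_0$, so that $\Delta_0=1$. Alternatively $x_0$ may be any vertex, with $n$ of the $z_i$ as the $y_j$.

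With probability one, no $n+1$ of the hyperplanes $z_i=0$, together with the coordinate hyperplanes of a coordinate start, have a common point. We assume this, so there is no degeneracy. We also assume that

$$\{x: C(x)\le C(x_0)\}\ \text{ lies in the ball } |x|\le1. \tag{2.1}$$

A ball of radius $R$ is reduced to this case by dividing $x$ and the $\beta_i$ by $R$.

Fix a minimizer $x^*$, and at the current point put

$$G=C(x)-C(x^*),\qquad d=|x-x^*|,\qquad T=\sum_j|y_j(x^*)|.$$

The method does not use these quantities. Since $0$ is a subgradient at $x^*$, and any two subgradients differ by at most $N$ in length, we have $G\le Nd\le2N$.

An iteration has three parts.

(*a*) *Pricing.* Consider the $2n$ directions that change one $y_j$ by $\pm1$ and leave the others at zero. Choose the direction $v$ in which $C$ falls fastest. Let $-r$ be its slope and $y_p$ the variable it changes. If $C$ falls in none of these directions, stop.

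Near $x$, the function $C$ is a sum of convex functions of the separate $y_j$, each linear on either side of zero. Its slope towards $x^*$ is therefore at least $-rT$, and convexity gives

$$G\le rT. \tag{2.2}$$

In particular the method stops only at a minimum.

(*b*) *The step.* Put $w_i=|a_i'v|$. If $z_i$ vanishes at $x+s_iv$ with $s_i>0$, then $|z_i(x)|=s_iw_i$, and the slope of $C$ along the ray rises there by $g_iw_i$. Draw $\theta$ uniformly from $(0,1)$, independently of the past. Move to the first breakpoint beyond which the slope is at least $-\theta r$. Beale's stopping rule corresponds to $\theta=0$.

Write $i$, $s$ and $w$ for the index, distance and value of $w_i$ at the chosen breakpoint. Let $\pi_i$ be the probability that $i$ is chosen, and $\gamma$ the decrease in $C$. Then

$$\pi_i\le g_iw_i/r,\qquad \theta rs\le\gamma\le G. \tag{2.3}$$

(*c*) *The exchange.* Replace $y_p$ by a multiple of $z_i$, according to one of two rules.

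* *Dantzig's rule.* The new variable is $z_i$ itself. This multiplies $\Delta$ by $w$.
* *The rescaled rule.* The new variable is $Pz_i/w$, where $P=\min\{4,\sqrt{r/s}\}$. All $n$ nonbasic variables are then multiplied by $2^{-1/n}$. This multiplies $\Delta$ by $P/2$.

The ratio $r/s$ estimates the curvature along the step. The factor $2^{-1/n}$ gradually discounts old estimates. Neither rule has a parameter, and under both every iteration strictly decreases $C$.

## 3. *The New Nonbasic Variable*

By (2.3), a breakpoint with a small $w_i$ is unlikely to be chosen. The following lemma makes use of this. It concerns a single iteration, and the expectation is over $\theta$.

*Lemma 1.* Let $\zeta_1,\dots,\zeta_N\ge0$ and $M,\eta,\delta_1,q>0$. Suppose that at the current point

$$\sum_{i:\ |z_i(x)|\le\delta\zeta_i}g_i\zeta_i\le M\delta+\eta\qquad\text{for }0<\delta\le\delta_1. \tag{3.1}$$

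Put $P=\min\{q,\sqrt{r/s}\}$ and $J=1+\log_2^+(M\delta_1/\eta)$. Then

$$E\,\frac{P\zeta_i}{w}\le\frac{2q\eta}{r}+2\sqrt{MJ}+\frac{2\sqrt G}{\delta_1}. \tag{3.2}$$

The last term may be omitted if $|z_i(x)|\le\delta_1\zeta_i$ for every $i$ that can be chosen.

*Proof.*—Ignore the indices with $\zeta_i=0$. Divide the others into three classes according to the ratio $|z_i(x)|/\zeta_i$, and put $\delta_0=\min(\eta/M,\delta_1)$.

For ratios at most $\delta_0$, use $P\le q$. By (2.3) and (3.1), this class contributes at most $(q/r)\sum g_i\zeta_i\le2q\eta/r$.

For ratios in $(\delta_0,\delta_1]$, use $P^2\le r/s$. By the Cauchy–Schwarz inequality, the square of the contribution is at most

$$\sum\frac{g_iw_i}{r}\cdot\frac r{s_i}\cdot\frac{\zeta_i^2}{w_i^2}=\sum\frac{g_i\zeta_i^2}{|z_i(x)|}.$$

The range of ratios is covered by at most $J$ intervals $(\delta/2,\delta]$ with $\eta/M<\delta\le\delta_1$. Each contributes at most $(2/\delta)(M\delta+\eta)\le4M$ to the last sum.

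For ratios above $\delta_1$, we have

$$\frac{P\zeta_i}{w}\le\sqrt{rs}\,\frac{\zeta_i}{|z_i(x)|}\le\frac{\sqrt{G/\theta}}{\delta_1}.$$

Since $E\,\theta^{-1/2}=2$, this gives the last term of (3.2). ∎

## 4. *Random Right-Hand Sides*

Let $0<\sigma\le1$ and $L=\log(N/\sigma)$. We consider two conditions on the density $\rho_i$ of each $\beta_i$:

$$\rho_i\le1/\sigma, \tag{4.1}$$

$$\rho_i(b')\le e\,\rho_i(b)+\frac1{N\sigma}\qquad\text{whenever }|b-b'|\le\sigma. \tag{4.2}$$

Both hold for logistic and double exponential distributions of scale at least $\sigma$. They also hold for normal distributions of standard deviation at least $2\sigma\sqrt{\log N}$. In that case the additive term covers points $b'$ more than $\sqrt{2\log N}$ standard deviations from the mean, and elsewhere the ratio of the two densities is at most $e$.

The conditions are preserved by translation and by mixing. So $\beta_i$ may be an arbitrary quantity plus an independent error of one of these kinds. The $a_i$ may also be random, provided that our assumptions hold conditionally on them.

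For a unit vector $u$, put

$$H(x,u)=\sum_i g_i\,\rho_i(a_i'x)\,(a_i'u)^2 .$$

This is the second derivative of the mean of $C$ in the direction $u$; compare equation (6.3) of Beale (1955). Let $V(x,u;s,s')$ be the sum of $g_i|a_i'u|$ over those $i$ for which $z_i(x+tu)=0$ at some $t\in[s,s']$. It is the actual rise in the slope of $C$ over that interval.

*Lemma 2.* There is a number $\nu=O(nL)$, with $\nu\ge n$, such that with probability at least $1-1/N$ the following hold for all $|x|\le1$.

(i) Under (4.1): for $0<\delta\le2$, at most $4N\delta/\sigma+\nu$ indices have $|z_i(x)|\le\delta$.

(ii) Under (4.1) and (4.2): for $|u|=1$ and $-\sigma\le s<s'\le\sigma$,

$$\frac{(s'-s)H(x,u)}{2e}-\nu\ \le\ V(x,u;s,s')\ \le\ 2e(s'-s)H(x,u)+\nu. \tag{4.3}$$

*Proof.*—For fixed parameters, $V$ is a sum of independent terms in $[0,1]$. The $i$th term is present when $\beta_i$ lies in an interval of length $(s'-s)|a_i'u|$, all within $\sigma$ of $a_i'x$. Hence (4.2) gives

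$$(s'-s)H/e-1\le EV\le e(s'-s)H+2.$$

For any sum $X$ of independent terms in $[0,1]$,

$$Ee^{X}\le e^{(e-1)EX},\qquad Ee^{-X}\le e^{-(1-1/e)EX}.$$

So each of the events $X>2EX+\lambda$ and $X<\frac12EX-\lambda$ has probability at most $e^{-\lambda}$.

Take a net that approximates each of $x,u,s,s'$ to within $\xi=\sigma/(10N)$. The logarithm of its size can be made $O(nL)$. Passing to the nearest net point moves the ends of each interval by at most $3\xi$, and each weight by at most $\xi$.

At each net point define $V^+$ and $V^-$ by lengthening or shortening every interval by $3\xi$ at both ends. At the parameters approximated by that point,

$$V^--N\xi\le V\le V^++N\xi,\qquad |EV^\pm-EV|\le N(\xi+12\xi/\sigma)\le2,$$

the second inequality following from (4.1). Applying the tail bounds to all the $V^\pm$, with a suitable $\lambda=O(nL)$, proves (ii).

The same argument with unit weights proves (i), since the expected count there is at most $2N\delta/\sigma$. ∎

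We now verify (3.1) with $\zeta_i=|z_i(x^*)|$. For this choice, only the line through $x$ and $x^*$ matters. On that line the curvature cannot be large unless the error $G$ is large.

*Lemma 3.* Suppose that (4.3) holds and that $G\ge\nu d>0$. Then (3.1) holds with

$$\zeta_i=|z_i(x^*)|,\qquad \delta_1=\sigma/4,\qquad M=5000\,G/\sigma^2,\qquad \eta=2\nu d.$$

*Proof.*—Put $u=(x^*-x)/d$, $H=H(x,u)$ and $b=\sigma d/4$. Then $2b\le\sigma$ and $2b<d$.

The function $C(x+tu)$ is convex and falls by $G$ on $[0,d]$. Its slope just before $b$ is therefore at least $-G/b$, and its slope just after $2b$ is at most $0$. Thus $V(x,u;b,2b)\le G/b$. The lower bound in (4.3) now gives

$$d^2H\le2e\left(\frac{16G}{\sigma^2}+\frac{4\nu d}{\sigma}\right)\le\frac{40e\,G}{\sigma^2}.$$

Suppose that $|z_i(x)|\le\delta\zeta_i$, where $\delta\le\sigma/4$ and $\zeta_i>0$. Since $z_i(x^*)=z_i(x)+d\,a_i'u$, we have $\zeta_i\le2d|a_i'u|$. It follows that $z_i(x+tu)$ vanishes for some $|t|\le2\delta d\le\sigma$.

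The sum in (3.1) is therefore at most

$$2d\,V(x,u;-2\delta d,2\delta d)\le16e\,\delta d^2H+2\nu d\le\frac{640e^2G}{\sigma^2}\,\delta+2\nu d.\qquad∎$$

## 5. *The Number of Iterations*

Put

$$\Lambda=128\,n\nu=O(n^2L).$$

In Theorems 1 to 3, the probability $1-1/N$ refers to the $\beta_i$. Expectations are then over the $\theta$'s, with the $\beta_i$ fixed.

*Theorem 1.* Assume (4.1) and (4.2). With probability at least $1-1/N$, the following is true for every start of Section 2 satisfying (2.1), and for every $0<\varepsilon\le1$. The rescaled rule reaches a point with

$$C(x)-C(x^*)\le\max\{\varepsilon,\ \Lambda|x-x^*|\} \tag{5.1}$$

in an expected number of iterations

$$O\big(n^2\sigma^{-2}L\ell+n\ell^2+\log(1/\Delta_0)\big),\qquad\text{where }\ell=\log(2N/\varepsilon).$$

In particular, from a coordinate start, an expected $O(n^2\sigma^{-2}L^2)$ iterations reduce the error to $O(n^2L)$.

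*Proof.*—Fix $\beta_i$ for which (4.3) holds. Use a suffix $k$ for quantities belonging to the $k$th point and the iteration that leaves it. We may assume that (5.1) fails at the start.

Let $K$ be the number of iterations until (5.1) first holds, truncated at an arbitrary positive integer. Our bound will not depend on the truncation. Sums over $k$ run over $0\le k<K$, and for these $k$ we have $G_k>\varepsilon$ and $G_k>\Lambda d_k$.

We first show that $T$ stays small on average. We then bound $\Delta$ from above and from below.

*The size of $T$.* Apply Lemmas 1 and 3 with $q=4$. Since $G\le Nd$, we have $J=O(L)$. Put $\alpha=1/(8n)$. By (2.2),

$$\frac{2q\eta}{r}=\frac{16\nu d}{r}\le\frac{16\nu dT}{G}\le\alpha T.$$

So, before the final multiplication by $2^{-1/n}$, the new nonbasic variable $y$ satisfies

$$E\,|y(x^*)|\le\alpha T+B\sqrt G,\qquad\text{where }1\le B=O(\sqrt L/\sigma).$$

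Since $2^{-1/n}\le1-4\alpha$, we have, conditionally on the past,

$$E\,T_{k+1}\le(1-4\alpha)\big\{(1+\alpha)T_k+B\sqrt{G_k}\big\}. \tag{5.2}$$

We measure $T$ against a version of $\sqrt G$ that is not allowed to fall quickly. Define

$$S_0=\sqrt{G_0},\qquad S_{k+1}=\max\{\sqrt{G_{k+1}},\,(1-\alpha)S_k\},\qquad \tau_k=T_k/S_k.$$

Then (5.2) gives $E\,\tau_{k+1}\le(1-2\alpha)\tau_k+B$, again conditionally on the past.

Initially $T_0\le nd_0$, so $\tau_0\le n\sqrt{d_0/\Lambda}\le1$. Summing up to the bounded stopping time $K$, and using $EK\ge1$, we obtain

$$E\sum\tau_k\le4n(\tau_0+B\,EK)\le8nB\,EK. \tag{5.3}$$

*An upper bound for $\Delta$.* By (2.2) and (2.3), the expected length of the gradient of the new variable is at most

$$\sum_i\pi_i\frac4{w_i}\le\frac{4N}r\le\frac{4N\tau S}G\le\frac{6N^{3/2}\tau}{\varepsilon}.$$

Let $Y$ be the sum of the lengths of the $n$ gradients. Initially $Y\le n$. Hence (5.3) gives

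$$E\,Y_K\le49\,nBN^{3/2}\varepsilon^{-1}EK.$$

Hadamard's inequality gives $\Delta\le(Y/n)^n$. By Jensen's inequality,

$$E\log\Delta_K\le n\log\big(49BN^{3/2}\varepsilon^{-1}EK\big). \tag{5.4}$$

*A lower bound for $\Delta$.* Each iteration increases $\log\Delta$ by

$$\log(P/2)=\log2-\log^+\big(4\sqrt{s/r}\big).$$

Put $A=80nB$. By (2.2) and (2.3),

$$4\sqrt{\frac sr}\le\frac{4T}{G}\sqrt{\frac\gamma\theta}=\frac\tau A\cdot\frac S{\sqrt G}\cdot\left(\frac1{5\theta}\right)^{1/2}\cdot\left(\frac{80A^2\gamma}{G}\right)^{1/2}.$$

The $\log^+$ of a product is at most the sum of the $\log^+$ of its factors. We sum each of the four factors over $k$, using $\log^+X\le X$ for the first and the last.

The first contributes at most $EK/10$ in expectation, by (5.3).

The second factor is at least $1$, and its logarithm is at most $\ell/2$. It exceeds $1$ only when $\log S$ has just fallen by at least $\alpha$. Now $\log S$ never increases, and it falls by at most $\ell/2$ in all while $k<K$. So this happens at most $4n\ell$ times, and the contribution is at most $2n\ell^2$.

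The third contributes $EK/10$ in expectation, because $E\log^+\{1/(5\theta)\}=1/5$.

For the fourth, note that $\gamma_k/G_k\le\log(G_k/G_{k+1})$, and that the final term $\gamma_{K-1}/G_{K-1}$ is at most $1$. Hence

$$\sum\gamma_k/G_k\le1+\ell, \tag{5.5}$$

and the contribution is at most $40A^2(1+\ell)$.

Together these give

$$E\log\Delta_K\ge\log\Delta_0+(\log2-\tfrac15)EK-2n\ell^2-40A^2(1+\ell). \tag{5.6}$$

Compare (5.4) with (5.6), using $n\log EK\le EK/10+n\log(10n)$. Since $\log2>3/10$, we find that

$$EK=O\big(A^2\ell+n\ell^2+\log(1/\Delta_0)\big).$$

As $A^2=O(n^2L/\sigma^2)$, the theorem follows on removing the truncation. Its last assertion is the case $\varepsilon=1$. ∎

For a sampled problem the natural objective is $C/N$. With $n$ and $\sigma$ fixed, Theorem 1 gives an error of $O(N^{-1}\log N)$ in this objective after $O(\log^2N)$ iterations. The sampling error in its value is ordinarily of order $N^{-1/2}$.

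For the sum of the $t$ largest forms, the theorem applies in the variables $(x,u)$, after normalization, when the constant terms of the forms are random. The error in the average of the $t$ largest is then $O(n^2L/t)$.

## 6. *Dantzig's Rule*

Without rescaling we obtain a slower rate of convergence, but we can dispense with (4.2).

*Theorem 2.* Assume (4.1). With probability at least $1-1/N$, the following is true for every start of Section 2 satisfying (2.1), and for every $\varepsilon\ge32n\nu/N$. Dantzig's rule reduces the error in $C/N$ to at most $\varepsilon$ in an expected number of iterations

$$O\left(\frac{n^2L}{\sigma\varepsilon}+\log\frac1{\Delta_0}\right).$$

*Proof.*—By Lemma 2(i), condition (3.1) holds with $\zeta_i=1$, $\delta_1=2$, $M=4N/\sigma$ and $\eta=\nu$. By (2.1), every index that can be chosen has $|z_i(x)|\le2$, so the last term of (3.2) may be omitted.

Put $Q=2\sqrt{MJ}$, so that $Q^2=O(NL/\sigma)$. Take $q=rQ/(2\nu)$ in Lemma 1, where $P$ now serves only in the analysis. Then $E(P/w)\le2Q$.

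If $r\ge16\nu$, then $q/(2Q)\ge4$. Jensen's inequality and (2.3) give

$$\begin{aligned}E\log w&\ge E\log\frac P{2Q}\ge\log4-E\log^+\big(8Q\sqrt{s/r}\big)\\&\ge\log4-\tfrac12E\log\frac1\theta-32Q^2E\frac\gamma{r^2}\ \ge\ \frac12-32Q^2E\frac{\gamma}{r^2}.\end{aligned}$$

Under Dantzig's rule all the gradients have length at most $1$, so $\Delta\le1$. Hence, for any bounded stopping time $K$ before which $r\ge16\nu$,

$$EK\le2\log(1/\Delta_0)+64Q^2\,E\sum_{k<K}\gamma_k/r_k^2. \tag{6.1}$$

Also $T\le nd$, so (2.2) gives

$$r\ge\frac G{nd}\ge\frac G{2n}. \tag{6.2}$$

While $G>\varepsilon N$ we therefore have $r\ge16\nu$.

For all but the last term use $\gamma_k/G_k^2\le1/G_{k+1}-1/G_k$. The last term is at most $1/(\varepsilon N)$. Hence

$$\sum\gamma_k/r_k^2\le4n^2\sum\gamma_k/G_k^2\le\frac{8n^2}{\varepsilon N}.$$

Substitution in (6.1) completes the proof. ∎

## 7. *A Special Case*

Suppose now that the mean of $C/N$ is strongly convex, so that for some $\mu>0$

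$$H(x,u)\ge\mu N\qquad\text{for all }|x|\le1,\ |u|=1. \tag{7.1}$$

By (4.1), $\mu\le1/\sigma$.

*Theorem 3.* Assume (4.1), (4.2) and (7.1). With probability at least $1-1/N$, from every start of Section 2 satisfying (2.1), either rule reaches the exact minimum in an expected number of iterations at most

$$O\left(n^2L^2\Big(\frac1{\sigma^2}+\frac1{\sigma\mu}\Big)+\log\frac1{\Delta_0}\right)+\left\{O\Big(\frac{n^2L}{\sigma\mu}\Big)\right\}^n.$$

From a coordinate start, with $n$, $\sigma$ and $\mu$ fixed, this is polylogarithmic in $N$.

*Proof.*—Put $R_0=88\Lambda/(\mu N)$. The method never visits a point twice, and each point visited is the intersection of $n$ out of at most $N+n$ hyperplanes. If $R_0>\sigma$, then $N<88\Lambda/(\sigma\mu)$, and this count already proves the theorem. So let $R_0\le\sigma$.

Consider a point of the unit ball at distance $d\ge R_0$ from $x^*$. Cut the first half of the segment from $x^*$ to this point into pieces with lengths between $R_0/2$ and $\sigma$. By continuity, the lower bound in (4.3) also holds for open intervals. With (7.1), it shows that each piece raises the slope by at least $\mu N/11$ times its length. The slope on the second half is therefore at least $\mu Nd/22$, and

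$$G\ge\mu Nd^2/44\ge2\Lambda d\qquad\text{whenever }d\ge R_0. \tag{7.2}$$

We show that either rule reaches $G\le\Lambda R_0$ within the first term of the bound.

For the rescaled rule, apply Theorem 1 with $\varepsilon=\sigma/N\le\Lambda R_0$. By (7.2), a point satisfying (5.1) has $d<R_0$, and hence $G\le\Lambda R_0$.

For Dantzig's rule, suppose that $G>\Lambda R_0$. Then $d^2\le88G/(\mu N)$, by (7.2) if $d\ge R_0$ and by the definition of $R_0$ otherwise. So (6.2) gives

$$r^2\ge\frac{\mu NG}{88n^2}\ge\frac{\Lambda^2}{n^2}\ge(16\nu)^2.$$

As in (5.5), $\sum\gamma_k/G_k=O(L)$. Thus $\sum\gamma_k/r_k^2=O(n^2L/(\mu N))$, and (6.1) gives the required bound.

Once $G\le\Lambda R_0$, (7.2) confines all later points to within $R_0$ of $x^*$. By Lemma 2(i), only

$$4NR_0/\sigma+\nu=O\big(n^2L/(\sigma\mu)\big)$$

of the hyperplanes $z_i=0$ meet that ball. Each later point is the intersection of $n$ hyperplanes taken from these and the $n$ initial ones. This gives the second term. ∎

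## 8. *The Dependence on $\sigma$*

The factor $\sigma^{-2}$ in Theorem 1 cannot be replaced by a power of $\log(1/\sigma)$, whatever rules are used for pricing and for stopping. The example is a nearly circular polygon, following the idea of the lower bound of Bach & Huiberts (2025).

Let $m$ be large, $n=2$, $N=m^4$, $g_i=1$ and $c=(-m,0)'$. Let the $a_i$ consist of $m$ equally spaced unit vectors, each repeated $m^3$ times.

*Theorem 4.* Suppose that $|\beta_i-1|\le m^{-2}$ for all $i$. There is a starting vertex, whose level set lies in $|x|\le2$, with the following property. Any method that moves along the lines $z_i=0$, one line in each iteration, and never increases $C$, needs $\Omega(m)$ iterations to make the error less than $m/2$.

*Proof.*—Put $\xi=m^{-2}$. Start at a vertex of the polygon $\{x:z_i(x)\le0\text{ for all }i\}$ with least first coordinate $x_1$. There $x_1\le-(1-\xi)$ and $C\le2m$.

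For any $x$ put $h=\max_ia_i'x$, so that $|x|\le h/\cos(\pi/m)\le2h$. If $C(x)\le2m$, then

$$m^3(h-1-\xi)\le2m+2mh.$$

Hence $h\le1+6\xi$ and $|x|\le1+O(\xi)$.

If such a point lies on $z_i=0$, then $a_i'x\ge1-\xi$, so $|x-a_i|^2=O(\xi)$. Each iteration therefore moves $x$ by $O(1/m)$, and $\Omega(m)$ iterations are needed to make $x_1$ positive. Until then $C\ge0$, whereas $C=-m(1-\xi)$ at the point $(1-\xi,0)'$. ∎

If the $\beta_i$ are normal with mean $1$ and standard deviation $1/(2m^2\sqrt{\log N})$, the hypothesis holds with probability at least $1-2/N$. After a change of units by the factor $2$, the assumptions of Theorem 1 hold with $\sigma$ of order $1/(m^2\log N)$, and $m/2$ is far larger than $\Lambda$. So $\Omega((\sigma\log N)^{-1/2})$ iterations can be necessary to reach the accuracy of that theorem.

Theorem 4 also shows that, for data without a random component, the number of long steps needed to reach that accuracy can be a power of $N$.

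## References

BACH, E., BLACK, A. E., HUIBERTS, S. & KAFER, S. (2025), "Beyond smoothed analysis: analyzing the simplex method by-the-book", arXiv:2510.21613.

BACH, E. & HUIBERTS, S. (2025), "Optimal smoothed analysis of the simplex method", arXiv:2504.04197.

BACH, F. (2010), "Self-concordant analysis for logistic regression", *Electron. J. Statist.*, **4**, 384–414.

BARRODALE, I. & ROBERTS, F. D. K. (1973), "An improved algorithm for discrete $l_1$ linear approximation", *SIAM J. Numer. Anal.*, **10**, 839–848.

BEALE, E. M. L. (1955), "On minimizing a convex function subject to linear inequalities", *J. R. Statist. Soc.* B, **17**, 173–184.

BYRD, R. H. & NOCEDAL, J. (1989), "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization", *SIAM J. Numer. Anal.*, **26**, 727–739.

FOURER, R. (1985), "A simplex algorithm for piecewise-linear programming I: derivation and proof", *Math. Programming*, **33**, 204–233.

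HARRIS, P. M. J. (1973), "Pivot selection methods of the Devex LP code", *Math. Programming*, **5**, 1–28.

KITAHARA, T. & MIZUNO, S. (2013), "A bound for the number of different basic solutions generated by the simplex method", *Math. Programming*, **137**, 579–586.

KOSTINA, E. (2002), "The long step rule in the bounded-variable dual simplex method: numerical experiments", *Math. Methods Oper. Res.*, **55**, 413–429.

OGRYCZAK, W. & TAMIR, A. (2003), "Minimizing the sum of the $k$ largest functions in linear time", *Inform. Process. Lett.*, **85**, 117–122.

PORTNOY, S. & KOENKER, R. (1997), "The Gaussian hare and the Laplacian tortoise", *Statist. Sci.*, **12**, 279–300.

POWELL, M. J. D. (1976), "Some global convergence properties of a variable metric algorithm for minimization without exact line searches", *SIAM–AMS Proc.*, **9**, 53–72.

SPIELMAN, D. A. & TENG, S.-H. (2004), "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time", *J. ACM*, **51**, 385–463.

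VERSHYNIN, R. (2009), "Beyond Hirsch conjecture: walks on random polytopes and smoothed complexity of the simplex method", *SIAM J. Comput.*, **39**, 646–678.
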